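\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PoA}{\operatorname{PoA}}
\newcommand{\Ceq}{C^{\rm eq}}
\newcommand{\Copt}{C^{\rm opt}}

\title{An Elementary Proof of D'Ambrosio's\\
Price-of-Anarchy Counterexample in Quartic BPR Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, checkable by hand, of a theorem that D'Ambrosio
obtained with computer assistance.  It concerns a specific six-edge network
with costs $c_e(t)=a_e+b_et^4$.  Each of its three paths carries equilibrium
flow at every demand in $[17,24]$, and yet the Price of Anarchy has an
interior maximum on that interval.  For the same network and coefficients we
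show that
\[
 \max\{\PoA(17),\PoA(24)\}<1+9.8\cdot10^{-6}<\PoA(21).
\]
The proof uses convexity to estimate the difference between the equilibrium
and optimal costs.  It needs no root isolation, interval arithmetic, or
continuation in the demand, and it never computes a social optimum.
\end{abstract}

\section{Introduction}

Suppose that $\mu>0$ units of nonatomic traffic travel between two vertices of
a network.  Write $\Ceq(\mu)$ for the total latency at a Wardrop equilibrium
and $\Copt(\mu)$ for the least possible total latency.  The Price of Anarchy
is their ratio,
\[
 \PoA(\mu)=\frac{\Ceq(\mu)}{\Copt(\mu)}.
\]
The \emph{active network} consists of the edges that lie on a shortest path at
equilibrium.  For affine costs, Cominetti, Dose, and Scarsini \cite{CDS}
showed that between two consecutive changes of the active network, PoA either
is monotone or first falls and then rises.

D'Ambrosio \cite{DAmbrosio} showed that this fails for the quartic costs of
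the Bureau of Public Roads (BPR) form.  His proof, the only earlier one we
know, isolates three equilibria and three optima in boxes of width about
$10^{-9}$, using Krawczyk's operator and exact rational arithmetic.  It then
encloses the six social costs, and it follows the equilibrium from demand 17
to demand 24 by continuation.  The enclosures are supplied by a program.

We prove the same theorem without them.  The three values of PoA differ by
about one part in a million, but the three values of $\PoA-1$ differ by more
than ten percent.  It is therefore enough to bound the \emph{gap}
\[
 \Delta(\mu)=\Ceq(\mu)-\Copt(\mu)
\]
to within several percent.  The equilibrium conditions remove the large terms
from $\Delta$ before any number is substituted.  What we then need to know
about the equilibria follows from five polynomial values at short decimals.

The instance, the three test demands, and the cancellation of the common edge
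are due to D'Ambrosio.  Lemma~\ref{lem:support} adapts his boundary
exclusions.  We apply them to the Wardrop inequalities instead of the
equal-cost equations, which makes continuation unnecessary.  Comparing an
equilibrium with another flow through its first-order conditions is a standard
way to bound PoA; see Correa, Schulz, and Stier-Moses \cite{CSS}.  The
parameter $\theta$ in Lemma~\ref{lem:upper} is an ordinary Lagrange
multiplier.

\section{Model and equilibrium conditions}

Edge $e$ has latency $c_e(t)=a_e+b_et^4$ at load $t$, where $a_e,b_e>0$.  A
flow distributes the demand $\mu$ over the origin--destination paths.  If it
puts load $\ell_e$ on edge $e$, its social cost is
\[
 C=\sum_e\bigl(a_e\ell_e+b_e\ell_e^5\bigr).
\]
It is a Wardrop equilibrium if every path with positive flow has minimum
latency.

We use two general facts about networks with one origin and one destination.
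For continuous nondecreasing latencies, equilibria exist and all have the same
social cost \cite{BMW}, \cite[Section~2]{CDS}.  If moreover each $c_e$ is
$C^1$ and each $t\,c_e(t)$ is convex, then $\PoA$ is continuous on
$(0,\infty)$ \cite[Proposition~3.3]{CDS}.  Our latencies satisfy these
hypotheses.

\section{The counterexample}

Figure~\ref{fig:network} shows the instance of \cite{DAmbrosio}.  Its paths
from the origin $\mathsf o$ to the destination $\mathsf d$ are
\[
 P_x=(0,1,2),\qquad P_y=(0,3,4),\qquad P_z=(0,1,5,4).
\]

\begin{figure}[ht]
\centering
\begin{tikzpicture}[
  baseline=(current bounding box.center),
  vertex/.style={circle,draw,inner sep=1pt,minimum size=5mm},
  arc/.style={-{Latex[length=2mm]},thick}
]
  \node[vertex] (o) at (0,0) {$\mathsf o$};
  \node[vertex] (i) at (1.7,0) {};
  \node[vertex] (j) at (3.5,1.2) {};
  \node[vertex] (k) at (3.5,-1.2) {};
  \node[vertex] (d) at (5.3,0) {$\mathsf d$};
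  \draw[arc] (o) -- node[above] {$0$} (i);
  \draw[arc] (i) -- node[above left] {$1$} (j);
  \draw[arc] (j) -- node[above right] {$2$} (d);
  \draw[arc] (i) -- node[below left] {$3$} (k);
  \draw[arc] (k) -- node[below right] {$4$} (d);
  \draw[arc] (j) -- node[right] {$5$} (k);
\end{tikzpicture}
\qquad\qquad
\begin{tabular}{@{}crr@{}}
\toprule
$e$ & $a_e$ & $b_e$\\
\midrule
0 & $12{,}800{,}000$ & $1855/374$\\
1 & $17/3$ & $13/896$\\
2 & $236$ & $38/5$\\
3 & $1280$ & $17/80$\\
4 & $5504/7$ & $188$\\
5 & $424/7$ & $208/3$\\
\bottomrule
\end{tabular}
\caption{D'Ambrosio's network and coefficients.}
\label{fig:network}
\end{figure}

\begin{theorem}\label{thm:main}
In this instance, all three paths carry positive equilibrium flow for every
$\mu\in[17,24]$, and
\[
 \max\{\PoA(17),\PoA(24)\}<1+9.8\cdot10^{-6}<\PoA(21).
\]
Hence $\PoA$ attains its maximum over $[17,24]$ in $(17,24)$, although the
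active network is constant on $[17,24]$.
\end{theorem}

Let $x,y,z$ be the flows on the three paths, and put $w=y+z=\mu-x$.  Edges
1--5 carry the loads $\mu-y,\ \mu-w,\ y,\ w,\ z$.  Set
\[
 \alpha=a_4+a_5-a_2=\frac{4276}{7}=610.85\ldots,\qquad
 \beta=a_3-a_1-a_5=\frac{25489}{21}=1213.76\ldots.
\]
The social cost separates as $C=K+U(w)+V(y)+W(z)$, where
\begin{align*}
 K&=(a_0+a_1+a_2)\mu+b_0\mu^5, &
 U(w)&=\alpha w+b_4w^5+b_2(\mu-w)^5,\\
 W(z)&=b_5z^5, &
 V(y)&=\beta y+b_3y^5+b_1(\mu-y)^5.
\end{align*}
The functions $U,V,W$ are nonnegative and convex on $[0,\mu]$.  The functions
\[
 u(w)=\alpha+b_4w^4-b_2(\mu-w)^4,\qquad
 v(y)=\beta+b_3y^4-b_1(\mu-y)^4
\]
are strictly increasing on $[0,\mu]$, and the path latencies $T_x,T_y,T_z$
satisfy
\[
 T_z-T_x=u(w)+b_5z^4,\qquad T_y-T_z=v(y)-b_5z^4.
\]

\subsection{Positive flow on every path}

\begin{lemma}\label{lem:support}
For $17\le\mu\le24$, every equilibrium has $x,y,z>0$, and consequently
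\begin{equation}\label{eq:wardrop}
 -u(w)=v(y)=b_5z^4.
\end{equation}
\end{lemma}

\begin{proof}
If $x=0$, then $w=\mu$, so $T_z-T_x\ge u(\mu)>0$ and
$T_y-T_x=u(\mu)+v(y)>(b_4-b_1)\mu^4>0$.  Then no path can carry flow, which is
absurd.  Thus $x>0$ and $T_x\le T_z$.  Since $z\le w$, this gives
\begin{equation}\label{eq:xw}
 7.6\,x^4\le611+258\,w^4.
\end{equation}

Suppose that $y=0$.  Either $z=0$, or $T_z\le T_y$ and so
$b_5z^4\le v(0)<\beta$.  In both cases $w=z<3$, and hence $x>14$.  The left
side of \eqref{eq:xw} is then above $291{,}000$ and the right side is below
$22{,}000$.  Thus $y>0$ and $T_y\le T_z$.

Suppose that $z=0$.  Then $v(y)\le0$ and $\mu-y=x$, so
$x^4\ge\beta/b_1>83{,}600>17^4$.  Hence $x>17$ and $w<7$.  The left side of
\eqref{eq:xw} is now above $634{,}000$ and the right side is below
$621{,}000$.  Thus $z>0$, and $T_x=T_y=T_z$.
\end{proof}

\subsection{An upper bound for the gap}

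\begin{lemma}\label{lem:upper}
Let $(x,y,z)$ be an equilibrium at a demand $\mu\in[17,24]$.  If
$0\le z_0\le z$ and $\theta\ge5b_5z_0^4$, then
\[
 \Delta(\mu)\le\frac{(4\alpha+\theta)^2}{160\mu^3}
 +\frac{11(4\beta-\theta)^2}{4\mu^3}
 +\max_{\zeta\ge z_0}\bigl(\theta\zeta-4b_5\zeta^5\bigr).
\]
\end{lemma}

\begin{proof}
H\"older's inequality gives
$Ap^3+Bq^3\ge(p+q)^3/(A^{-1/2}+B^{-1/2})^2$ for $A,B>0$ and $p,q\ge0$.  We
have $b_2^{-1/2}+b_4^{-1/2}<0.4+0.1$ and
$b_1^{-1/2}+b_3^{-1/2}<8.31+2.17<\sqrt{110}$.  Therefore
\[
 U''\ge80\mu^3,\qquad V''\ge\tfrac{2}{11}\mu^3\qquad\text{on }[0,\mu].
\]

Write the $(w,y,z)$-coordinates of an optimal flow as $(w+s,\,y+t,\,z-r)$.
Feasibility gives $t=r+s$ and $r\le z$.  Since $U'=5u-4\alpha$ and
$V'=5v-4\beta$, equation \eqref{eq:wardrop} shows that the first-order change
in cost is
\[
 U'(w)s+V'(y)t-W'(z)r=-4\alpha s-4\beta t+5b_5z^4(t-s-r)=-4\alpha s-4\beta t.
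\]
Put $R(\zeta)=W(\zeta-r)-W(\zeta)+rW'(\zeta)$.  Applying Taylor's theorem to
$U$ and $V$, and adding $\theta(r+s-t)=0$, we obtain
\[
 \Delta(\mu)\le\Bigl[(4\alpha+\theta)s-40\mu^3s^2\Bigr]
 +\Bigl[(4\beta-\theta)t-\tfrac1{11}\mu^3t^2\Bigr]
 +\Bigl[\theta r-R(z)\Bigr].
\]
Maximizing the two quadratics gives the first two terms of the lemma.

For the last bracket, note that
$R'(\zeta)=W'(\zeta-r)-W'(\zeta)+rW''(\zeta)\ge0$, because $W'$ is convex on
$\mathbb R$.  Take $\zeta=\max\{z_0,r\}$, so that $\zeta\le z$ and
$W(\zeta-r)\ge0$.  Then
\[
 \theta r-R(z)\le\theta r-R(\zeta)
 \le b_5\zeta^5+(\theta-5b_5\zeta^4)\,r
 \le\theta\zeta-4b_5\zeta^5.
\]
The last step is an equality if $r=\zeta$.  Otherwise $r<\zeta=z_0$, and it
follows from $\theta\ge5b_5z_0^4$.
\end{proof}

\subsection{The three comparisons}

Table~\ref{tab:values} lists the five values of $u$ and $v$ that we need.

\begin{table}[ht]
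\centering
\caption{Values of $u$ and $v$.  Each term is rounded to two decimals.}
\label{tab:values}
\begin{tabular}{@{}clrl@{}}
\toprule
$\mu$ & value & its three terms & bound used\\
\midrule
17 & $v(3.4)$  & $1213.76+28.40-496.35$ & $>745$\\
17 & $u(5.2)$  & $610.86+137458.38-147347.11$ & $<-9000$\\
21 & $v(4.97)$ & $1213.76+129.65-958.01$ & in $(385,386)$\\
21 & $u(6.5)$  & $610.86+335591.75-335958.48$ & $>0$\\
21 & $u(6.49)$ & $610.86+333531.33-336886.22$ & $<-2000$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:gaps}
$\Delta(17)<2188$, $\ \Delta(21)>2938$, and $\Delta(24)<3392$.
\end{lemma}

\begin{proof}
\emph{Demand 17.}  Note that $b_5\cdot1.8^4<728$.  If $z\le1.8$, then
\eqref{eq:wardrop} gives $v(y)<728<v(3.4)$.  Hence $y<3.4$ and $w<5.2$, so
$b_5z^4=-u(w)>9000$, a contradiction.  We may therefore apply
Lemma~\ref{lem:upper} with $z_0=1.8$ and $\theta=5\cdot728=3640$.  The
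function $\theta\zeta-4b_5\zeta^5$ decreases for $\zeta\ge1.8$, so
\[
 \Delta(17)<\frac{6084^2}{160\cdot17^3}+\frac{11\cdot1216^2}{4\cdot17^3}
 +\bigl(6552-4b_5\cdot1.8^5\bigr)<48+828+1312=2188.
\]

\emph{Demand 24.}  Apply Lemma~\ref{lem:upper} with $z_0=0$ and
$\theta=2000$.  The maximum occurs at $\zeta=(75/52)^{1/4}<1.1$ and equals
$\frac45\theta\zeta<1760$.  Hence
\[
 \Delta(24)<\frac{4444^2}{160\cdot24^3}+\frac{11\cdot2856^2}{4\cdot24^3}
 +1760<9+1623+1760=3392.
\]

\emph{Demand 21.}  If $y\ge4.97$, then $b_5z^4=v(y)>385>b_5\cdot1.53^4$.
Hence $w>4.97+1.53=6.5$ and $u(w)>0$, contrary to \eqref{eq:wardrop}.  Thus
$y<4.97$, and $u(w)=-v(y)>-386>u(6.49)$.  It follows that $w>6.49$ and
$z>1.52$.

Now move $1.52$ units of flow from $P_z$ to $P_y$, which leaves $w$ unchanged.
The cost saved is at most $\Delta(21)$.  The increment of a convex function
over an interval of fixed length is nondecreasing as the interval moves to the
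right, so
\begin{align*}
 \Delta(21)&\ge\bigl[W(z)-W(z-1.52)\bigr]-\bigl[V(y+1.52)-V(y)\bigr]\\
 &\ge W(1.52)-\bigl[V(6.49)-V(4.97)\bigr]\\
 &=b_5\cdot1.52^5-1.52\beta-b_3(6.49^5-4.97^5)+b_1(16.03^5-14.51^5)\\
 &>562-1845-1803+6024=2938.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:support} gives the first assertion, so all six edges are active
throughout $[17,24]$.  Since $\Copt(\mu)\ge K>a_0\mu+4.95\mu^5$, we have
\[
 \Copt(17)>224.6\cdot10^6,\qquad \Copt(24)>346.6\cdot10^6.
\]
At demand 21, the flow $(x,y,z)=(14,7,0)$ gives
\[
 \Copt(21)\le K+\bigl(U(7)+V(7)\bigr)<(289.3+7.3)\cdot10^6<297\cdot10^6.
\]
Finally, $\PoA-1=\Delta/\Copt$ and
\[
 \frac{2188}{224.6}<\frac{3392}{346.6}<9.8<\frac{2938}{297},
\]
so Lemma~\ref{lem:gaps} yields the stated inequalities.  By continuity, $\PoA$
attains a maximum on $[17,24]$, and it cannot do so at either endpoint.
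\end{proof}

\section{Verification and scope}

Every numerical step appears above, and each can be checked on paper or with a
pocket calculator.  No lemma or certificate from \cite{DAmbrosio} is used.

Theorem~\ref{thm:main} contains the whole of Theorem~1 of \cite{DAmbrosio},
together with the two strict comparisons stated in that paper's abstract.  Our
bounds are consistent with its ten-decimal enclosures of the three PoA values.
We do not rederive those enclosures, since the theorem does not need them.
The argument concerns this one instance and makes no claim about parallel or
series-parallel networks.

\end{document}
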